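# Max-Sum Diversification Under a k-System and Multiple Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Max-sum diversification* asks for a set that maximizes a monotone submodular quality function plus the sum of pairwise distances in a metric. The best possible approximation ratio under a matroid constraint is 2, and Borodin, Jain, Lee and Ye asked whether any constant ratio is possible under a *knapsack constraint*. We answer this question for the intersection of $l$ *knapsacks* and a *$k$-system*. We propose a deterministic algorithm that selects pairs of elements by an optimistic score and filters them by a threshold on score per unit cost. Its ratio is at most $2(1+\varepsilon)(k+5l)^2$. Under standard complexity assumptions, neither the term $2k^2$ nor the exponent of $l$ can be improved. For fixed $l$, we also remove the dependence on $l$. In particular, we obtain the optimal ratio $2+\varepsilon$ for a matroid together with any fixed number of knapsacks.

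## 1 INTRODUCTION

A recommender system should return items that are relevant and different from one another. There are two common ways to model the second requirement. One rewards coverage of topics and leads to a submodular objective. The other rewards dissimilarity directly, by adding the sum of pairwise distances to a quality function. The latter is called *max-sum diversification* [Gollapudi and Sharma, 2009, Borodin et al., 2017].

A list usually has to meet several constraints at once. For example, a news page has a limited number of slots, each topic and publisher has a quota, and the reader has limited time. The slots and quotas form a $k$-system, and reading time is a knapsack constraint. Such combinations are well studied for submodular objectives. For max-sum diversification in general metrics, the guarantees we know of stop at a single matroid. In their concluding section, Borodin et al. [2017] ask whether a constant ratio is achievable under a knapsack constraint.

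The difficulty is that the sum of distances has *increasing* returns. The marginal gain of an element underestimates its eventual contribution, and the greedy algorithm has an unbounded ratio already for a matroid [Borodin et al., 2017]. Moreover, a remote element is valuable only if the list is long, so a budget must pay for both remoteness and length.

Our starting point is the work of Takemori et al. [2020] on submodular bandits. They select elements greedily by an upper confidence bound, discard those whose bound per unit cost is below a threshold, and try many thresholds. Their analysis shows that this method does not need the score to be a marginal gain. The score should bound from above what the optimum can still contribute, and the scores of the selected elements should be chargeable to the output. In this study, we construct such a score for max-sum diversification. It is defined on pairs, and it credits a pair in advance for its distances to elements that have not yet been selected. A second phase adds cheap elements to realize this credit.

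### OUR CONTRIBUTIONS

1. We propose a deterministic algorithm for max-sum diversification under a $k$-system and $l$ knapsacks (Section 5). Its ratio is $(1+\varepsilon)(2k^2+18kl+22l^2)$, and it runs in polynomial time even if $k$ and $l$ are part of the input (Theorem 1). To our knowledge, no constant ratio was known in general metrics for one knapsack or for a $k$-system with $k\ge2$.

2. For fixed $l$, we give randomized algorithms with ratio $2+\varepsilon$ for a matroid and $(2+\varepsilon)(k+1)^2$ for a $k$-system (Theorem 2). The first answers the question of Borodin et al. with the optimal constant.

3. We prove that the ratios $2k^2-\varepsilon$ and $l^{2-\varepsilon}$ are hard to achieve (Theorem 3). Thus the approximation threshold for $k$-systems is exactly $2k^2$.

## 2 RELATED WORK

### 2.1 MAX-SUM DIVERSIFICATION

Ravi et al. [1994] gave a constant ratio for the sum of distances under a cardinality constraint. Hassin et al. [1997] obtained the ratio 2 by repeatedly selecting a farthest pair, and Gollapudi and Sharma [2009] folded a linear quality function into the distances. Our score builds on these two ideas. Abbassi et al. [2013] and Borodin et al. [2017] proved that local search has ratio 2 for a matroid, the latter with a submodular quality function. This ratio is optimal under the planted clique assumption [Borodin et al., 2017].

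Other work changes the class of distances. For distances of negative type, Cevallos et al. [2016] solve a relaxation under arbitrary linear constraints, including knapsacks, and obtain an approximation scheme for matroids. Cevallos et al. [2017] also treat the intersection of two matroids. These results use a concavity property that general metrics lack. Ghadiri et al. [2021] study relaxed triangle inequalities under one matroid. Table 1 compares the results for general metrics.

*Table 1: Approximation ratios in general metrics, omitting $\varepsilon$.*

| Method | Independence constraint | Knapsacks | Ratio |
|---|---|---|---|
| Hassin et al. [1997] (distances only) | cardinality | none | $2$ |
| Borodin et al. [2017] | matroid | none | $2$ |
| Theorem 1 | $k$-system | any $l\ge0$ | $2k^2+18kl+22l^2$ |
| Theorem 2(a) | matroid | fixed $l$ | $2$ |
| Theorem 2(b) | $k$-system | fixed $l$ | $2(k+1)^2$ |

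### 2.2 SUBMODULAR MAXIMIZATION UNDER MULTIPLE CONSTRAINTS

The threshold on value per unit cost is due to Badanidiyuru and Vondrák [2014]. Takemori et al. [2020] extended it to optimistic scores. They added a second filter so that an element that overflows the budget is dominated by one already selected. We cap our scores for the same purpose.

For fixed $l$, we use partial enumeration as in Kulik et al. [2013], fractional local search as in Chekuri et al. [2014], and swap rounding [Chekuri et al., 2010]. Following Cevallos et al. [2016], we fix the size of the fractional solution. The replacement of knapsacks by partition matroids appears in Gupta et al. [2016], and our rounding of cost vectors is similar to the one in [arXiv:2612.50790, Section 10].

## 3 DEFINITION

We fix a ground set $\mathcal N$ of size $n\ge2$. We write $S+e$ for $S\cup\{e\}$ and $x_+$ for $\max\{x,0\}$. A *pair* is a two-element subset of $\mathcal N$.

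### 3.1 QUALITY AND DISPERSION

Let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and put $\Delta f(A\mid S)=f(S\cup A)-f(S)$. Then $\Delta f(A\mid S)$ is non-negative and non-increasing in $S$.

Let $d$ be a metric on $\mathcal N$. For a pair $P=\{u,v\}$, we put $d(P)=d(u,v)$. The *dispersion* $D(S)$ is the sum of $d(P)$ over all pairs $P\subseteq S$. We also write $d(u,S)=\sum_{v\in S}d(u,v)$.

### 3.2 $k$-SYSTEM AND KNAPSACK CONSTRAINTS

Let $\mathcal I\subseteq2^{\mathcal N}$ be non-empty and closed under taking subsets. Its members are called *independent*. A *base* of $Y\subseteq\mathcal N$ is a maximal independent subset of $Y$. For an integer $k\ge1$, we call $\mathcal I$ a *$k$-system* if $|B'|\le k|B|$ for any two bases $B,B'$ of any set $Y$. The $1$-systems are the matroids.

For $S\in\mathcal I$, let $\mathrm{span}(S)=S\cup\{e: S+e\notin\mathcal I\}$. Since $S$ is a base of $\mathrm{span}(S)$,
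$$|C\cap \mathrm{span}(S)|\le k|S|\qquad\text{for all } C\in\mathcal I.\tag{1}$$
A pair $P$ is *available for $S$* if $P\cap S=\emptyset$ and $S\cup P\in\mathcal I$. Such a pair is also available for every subset of $S$.

A knapsack is given by costs $c_j:\mathcal N\to\mathbb Q_{\ge0}$, extended additively to sets, and a unit budget. We put $c=\sum_{j=1}^l c_j$.

## 4 PROBLEM FORMULATION

A set $S$ is *feasible* if $S\in\mathcal I$ and $c_j(S)\le1$ for $1\le j\le l$. The problem is to find a feasible set maximizing
$$\phi(S)=f(S)+D(S).$$
The algorithm knows $k$, the distances and the costs, and it has oracle access to $f$ and $\mathcal I$. We denote an optimal set by $OPT$ and its value by $\phi^*$. An algorithm has *ratio* $\alpha\ge1$ if its output is always feasible and has value at least $\phi^*/\alpha$. For a randomized algorithm, the value is taken in expectation.

## 5 ALGORITHM

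We fix $\varepsilon\in(0,1/2]$ and put
$$K=k+2l,\qquad q=\lceil 1/(2\varepsilon)\rceil-1 .$$
An element $e$ is *small* if $c_j(e)\le1/4$ for all $j$, and *large* otherwise.

### 5.1 OPTIMISTIC SCORES

Let $r\ge2$ be a guess for the number of small elements of $OPT$. The score of a pair $P$ is
$$\psi_r(P\mid S)=(r-1)\,d(P)+\Delta f(P\mid S).$$
By the triangle inequality, each further element adds at least $d(P)$ to the dispersion through its distances to $P$. Thus $(r-1)d(P)$ is the dispersion that $P$ would guarantee in a list of length $r$. The score is optimistic because our list may be shorter.

### 5.2 THE THRESHOLD ALGORITHM

Algorithm 1 spends at most half of each budget on pairs with high scores. It spends the rest on cheap elements. Ties are broken by a fixed order.

> **Algorithm 1** (Sub-algorithm). *Input:* threshold $\rho$, integer $r\ge2$, seed set $X$.
>
> Set $S=\emptyset$ and $\tau=\infty$.
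>
> **Phase 1.** For $i=1,2,\dots$:
> 1. A *candidate* is a pair $P$ of small elements that is available for $S$ and satisfies $\min\{\tau,\psi_r(P\mid S)\}\ge\rho\, c(P)$. If $i\le q$, we also require $P\subseteq X$.
> 2. If there is no candidate, go to Phase 2.
> 3. Choose a candidate $P$ maximizing $\min\{\tau,\psi_r(P\mid S)\}$.
> 4. If $c_j(S\cup P)>1/2$ for some $j$, go to Phase 2.
> 5. Set $\tau\leftarrow\min\{\tau,\psi_r(P\mid S)\}$, and then $S\leftarrow S\cup P$.
>
> **Phase 2.** While $\mathrm{span}(S)\ne\mathcal N$, choose $e\notin\mathrm{span}(S)$ minimizing $c(e)$. Add $e$ to $S$ if $S+e$ is feasible, and otherwise leave the loop.
>
> Return $S$.

Large elements need separate treatment, since they may leave almost no budget for Phase 2. For them we use the following result.

**Proposition 1** [Badanidiyuru and Vondrák, 2014, Theorem 6.1]. *There is a deterministic polynomial-time algorithm with ratio $(1+\varepsilon)(p+2l+1)$ for maximizing a non-negative monotone submodular function under a $p$-system and $l$ knapsacks.*

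For a feasible singleton $\{h\}$, the *star problem at $h$* is to maximize the linear function $d(h,A)$ over sets $A\not\ni h$ such that $A+h$ is feasible. Appendix A.3 shows that Proposition 1 applies to it with $p=2k-1$.

> **Algorithm 2** (Main algorithm).
> 1. Let $U$ consist of all feasible sets of size at most 2, and let $\nu=\max_{S\in U}\phi(S)$. If $\nu=0$, return $\emptyset$.
> 2. For each large $h$ with $\{h\}$ feasible, compute a solution $A_h$ of the star problem by Proposition 1, and add $A_h+h$ to $U$.
> 3. For each $r\in\{2,\dots,n\}$, each $X\subseteq\mathcal N$ with $|X|\le2q$, and each $\rho=8K\nu(1+\varepsilon)^i$ with integer $1\le i\le1+\log_{1+\varepsilon}n^2$, add the output of Algorithm 1 to $U$.
> 4. Return a set in $U$ maximizing $\phi$.

### 5.3 COMPUTATIONAL COMPLEXITY

One run of Algorithm 1 makes $O(n^3)$ oracle calls. Hence Step 3 makes $O(n^{2q+4}\varepsilon^{-1}\ln n)$ calls, where $2q<1/\varepsilon$. Step 2 applies Proposition 1 at most $n$ times. The exponent of the running time does not depend on $k$ or $l$. For $\varepsilon=1/2$ we have $q=0$, and no seeds are enumerated.

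## 6 MAIN RESULTS

### 6.1 STATEMENT OF THE MAIN RESULTS

**Theorem 1.** *Suppose that $(k,l)\neq(1,0)$. Then Algorithm 2 has ratio*
$$(1+\varepsilon)(2k^2+18kl+22l^2)\le 2(1+\varepsilon)(k+5l)^2 .$$

The excluded case is the single matroid, treated by Borodin et al. [2017]. If the exponent of the running time may depend on $l$, the ratio need not.

**Theorem 2.** *Fix $l\ge1$ and $\varepsilon>0$. There are randomized polynomial-time algorithms with the following ratios:*

*(a) $2+\varepsilon$ under a matroid and $l$ knapsacks;*

*(b) $(2+\varepsilon)(k+1)^2$ under a $k$-system and $l$ knapsacks.*

The next theorem holds already for $f=0$ and for independence tests that run in polynomial time. Below, ETH is the exponential time hypothesis.

**Theorem 3.** *Fix $\varepsilon>0$.*

*(a) Assuming ETH, for each fixed $k\ge1$, no polynomial-time algorithm has ratio $2k^2-\varepsilon$ under a $k$-system. For $k=1$, this holds under a cardinality constraint.*

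*(b) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio $l^{2-\varepsilon}$ under $l$ knapsacks, where $l$ is part of the input.*

**Remark 1.**

1. A cardinality constraint is both a matroid and a knapsack. Hence Theorem 2(a) is optimal even for one knapsack alone. For randomized algorithms, Theorem 3 uses the randomized versions of its assumptions.
2. Up to the factor $1+\varepsilon$, Theorem 1 is optimal for $l=0$ and asymptotically optimal for $l=o(k)$.

### 6.2 SKETCH OF THE PROOF OF THEOREM 1

The central step is the following counterpart of [Takemori et al., 2020, Proposition 3].

**Proposition 2.** *Suppose that $K\ge2$. Let $C$ be a feasible set of $r\ge2$ small elements, and let $\rho>0$. There is a set $X$ with $|X|\le2q$ for which the output $S$ of Algorithm 1 satisfies*
$$\phi(S)\ge\min\left\{\frac{\rho}{8K},\ \frac{\phi(C)-l\rho}{2(1+\varepsilon)kK}\right\}.$$

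*Sketch of proof.* Phase 2 brings the length of the list up to about $r/K$, so the scores overestimate the realized value by a factor $O(K)$.

**Case One.** Phase 1 ends because of a budget. The selected pairs passed the filter, so their scores sum to at least $\rho/4$. This gives the first bound.

**Case Two.** Phase 1 runs out of candidates. Pairs of $C$ that are too expensive for their value account for at most $l\rho$ of $\phi(C)$. Every other pair is dominated by the selected pairs for as long as it remains available. After $j$ steps, only about $2kjr$ pairs of $C$ are unavailable. This gives the second bound. ∎

A suitable threshold balances the two bounds. The optimum has at most $3l$ large elements, and the contribution of each is bounded by a star problem. The appendix contains complete proofs of all three theorems.

## 7 CONCLUSIONS

We extended the threshold method with optimistic scores to an objective with increasing returns. This gave an $O((k+l)^2)$ ratio for max-sum diversification under a $k$-system and $l$ knapsacks, and the exact threshold $2k^2$ without knapsacks. We also showed that adding a fixed number of knapsacks to a matroid leaves the threshold at 2.

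For $k\ge2$ and fixed $l\ge1$, our results place the threshold between $2k^2$ and $2(k+1)^2$. Its exact value remains open.

# APPENDIX

## A PROOF OF THEOREM 1

In Sections A.1 and A.2, we fix $C$, $r$ and $\rho$ as in Proposition 2.

It suffices to analyze the run of Algorithm 1 with $X=C$. Indeed, let $X'$ be the union of the pairs that this run chooses in Step 3 during its first $q$ iterations, including a pair rejected in Step 4. Then $|X'|\le2q$. Replacing $C$ by $X'$ removes only candidates that are not chosen, so the two runs coincide.

Let $P_1,\dots,P_t$ be the pairs added in Phase 1, and put $S_i=P_1\cup\dots\cup P_i$. Let $\tau_i$ be the value of $\tau$ after $P_i$ is added, with $\tau_0=\infty$. Then $\tau_1\ge\dots\ge\tau_t\ge0$ and
$$\rho\,c(P_i)\le\tau_i\le(r-1)d(P_i)+\Delta f(P_i\mid S_{i-1}).\tag{2}$$
Let $S$ be the output and $s=|S|$. The set $S$ is feasible by construction, and $\sum_i\Delta f(P_i\mid S_{i-1})=f(S_t)\le f(S)$.

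### A.1 DISPERSION, LENGTH, AND AVAILABLE PAIRS

The first lemma is the triangle-inequality argument behind the pair selection of Hassin et al. [1997].

**Lemma 1.** *We have $D(S)\ge\sum_{i=1}^t(s-2i+1)\,d(P_i)$ and $D(S)\ge\frac s2\sum_{i=1}^t d(P_i)$.*

*Proof.* Each of the $s-2i$ elements $z\in S\setminus S_i$ satisfies $d(z,P_i)\ge d(P_i)$. Thus $P_i$ and the pairs joining it to $S\setminus S_i$ have total distance at least $(s-2i+1)d(P_i)$. These collections of pairs are disjoint for different $i$, which proves the first inequality.

The same argument applies to $P_1,\dots,P_t$ in reverse order. Averaging the two bounds gives every $d(P_i)$ the coefficient $s-t\ge s/2$. ∎

**Lemma 2.** *We have $r\le ks+2l(s-2t+1)$.*

*Proof.* Let $Y=C\setminus\mathrm{span}(S)$. By (1), $r\le ks+|Y|$, so we may assume $Y\neq\emptyset$. Then Phase 2 stopped at an element $e'$ with $c_j(S+e')>1$ for some $j$.

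Every element of $Y$ was eligible throughout Phase 2. Therefore each of the $s-2t+1$ elements $e$ of $(S\setminus S_t)+e'$ has $c(e)\le c(Y)/|Y|\le l/|Y|$. Since $c_j(S_t)\le1/2$, their total cost exceeds $1/2$. Hence $|Y|<2l(s-2t+1)$. ∎

We put $\kappa=(1+\varepsilon)k$ and define
$$N(j)=\tfrac12\left(r^2-(r-2\kappa j)_+^2\right),\qquad b_i=N(i)-N(i-1)=\int_{i-1}^{i}2\kappa\,(r-2\kappa x)_+\,dx .$$

**Lemma 3.** *For $0\le j\le t$, at most $N(j)$ pairs in $C$ are unavailable for $S_j$. For $1\le i\le t$,*
$$0\le b_i\le2\kappa K(s-2i+1)\qquad\text{and}\qquad b_i\le2\kappa(r-1).$$

*Proof.* There are $r^2-r$ ordered pairs in $C$. For the first claim, it suffices to show that at least $(r-2\kappa j)_+^2-r$ of them are available.

If $j\le q$, then $S_j\subseteq C$, and every pair in $C\setminus S_j$ is available. This gives $(r-2j)(r-2j-1)\ge(r-2\kappa j)_+^2-r$ ordered pairs.

If $j>q$, then $2\varepsilon j\ge1$, so $k(2j+1)\le2\kappa j$. A pair $\{u,v\}$ is available whenever $u\notin\mathrm{span}(S_j)$ and $v\notin\mathrm{span}(S_j+u)$. By (1), the number of such ordered pairs in $C$ is at least
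$$(r-2kj)_+\,\big(r-k(2j+1)\big)_+\ge(r-2\kappa j)_+^2 .$$

Next, let $x\in[i-1,i]$ with $i\le t$. Since $s\ge2t\ge2x$, Lemma 2 gives
$$(r-2\kappa x)_+\le k(s-2x)+2l(s-2i+1).$$
Integrating over $x$ yields $b_i\le2\kappa K(s-2i+1)$.

Finally, $b_i\le b_1$. If $r\ge2\kappa$, then $b_1=2\kappa(r-\kappa)\le2\kappa(r-1)$. Otherwise $b_1=r^2/2\le\kappa r\le2\kappa(r-1)$. ∎

### A.2 PROOF OF PROPOSITION 2

**Case One.** Phase 1 ends in Step 4, at a pair $P'$.

A pair of small elements costs at most $1/2$ in each knapsack, so $t\ge1$. Since $P'$ is a candidate, $\rho\,c(P')\le\tau_t$. By (2),
$$\frac\rho2<\rho\,c(S_t\cup P')\le2\sum_{i=1}^t\tau_i\le2\Big((r-1)\sum_{i=1}^t d(P_i)+f(S)\Big).$$
Lemma 2 and $t\ge1$ give $r\le Ks$. By Lemma 1, the right-hand side is at most $2(2KD(S)+f(S))\le4K\phi(S)$. Thus $\phi(S)\ge\rho/(8K)$.

**Case Two.** Phase 1 ends in Step 2.

Order $C$ arbitrarily. For $u\in C$, let $C_{<u}$ be the set of its predecessors, and put $a_u=\Delta f(\{u\}\mid S_t\cup C_{<u})$. For a pair $P=\{u,v\}\subseteq C$, define
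$$w(P)=(r-1)d(P)+a_u+a_v .$$
Every element of $C$ lies in $r-1$ pairs, and $\sum_u a_u=f(S_t\cup C)-f(S_t)\ge f(C)-f(S)$. Hence
$$\sum_{P\subseteq C}w(P)\ge(r-1)\big(\phi(C)-f(S)\big).\tag{3}$$
If $u$ precedes $v$, then $a_u\le\Delta f(\{u\}\mid S_i)$ and $a_v\le\Delta f(\{v\}\mid S_i+u)$. Therefore the score is an upper bound on $w$:
$$w(P)\le\psi_r(P\mid S_i)\qquad(0\le i\le t).\tag{4}$$

Call $P\subseteq C$ *light* if $w(P)<\rho\,c(P)$, and *heavy* otherwise. For the light pairs,
$$\sum_{P\text{ light}}w(P)\le\rho\,(r-1)\,c(C)\le(r-1)\,l\rho .\tag{5}$$

We claim that if a heavy pair $P$ is available for $S_j$, then $j<t$ and $w(P)\le\tau_{j+1}$. We use induction on $j$. We have $w(P)\le\tau_j$, trivially for $j=0$ and by the induction hypothesis otherwise. By (4),
$$\min\{\tau_j,\psi_r(P\mid S_j)\}\ge w(P)\ge\rho\,c(P).$$
So $P$ is a candidate in iteration $j+1$. In the present case this iteration must add a pair, and the greedy choice gives $\tau_{j+1}\ge w(P)$. This proves the claim.

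For $\theta\ge0$, let $j(\theta)$ be the number of indices $1\le i\le t$ with $\tau_i>\theta$. By the claim, every heavy pair with $w(P)>\theta$ is unavailable for $S_{j(\theta)}$. Lemma 3 now gives
$$\sum_{P\text{ heavy}}w(P)\le\int_0^\infty N(j(\theta))\,d\theta=\sum_{i=1}^t b_i\tau_i .$$
By (2), the two upper bounds on $b_i$, and Lemma 1,
$$\sum_{i=1}^t b_i\tau_i\le(r-1)\sum_{i=1}^t b_i\,d(P_i)+\sum_{i=1}^t b_i\,\Delta f(P_i\mid S_{i-1})\le(r-1)\big(2\kappa K\,D(S)+2\kappa f(S)\big).$$
Combining this with (3) and (5), we obtain
$$\phi(C)\le l\rho+2\kappa K\,D(S)+(2\kappa+1)f(S)\le l\rho+2\kappa K\,\phi(S),$$
where the last step uses $K\ge2$. ∎

### A.3 LARGE ELEMENTS AND THE CHOICE OF THE THRESHOLD

*Proof of Theorem 1.* The assumption on $(k,l)$ means that $K\ge2$. By subadditivity of $f$, we have $\phi^*\le n\nu+\binom n2\nu\le n^2\nu$, so we may assume $\nu>0$. Let $v$ be the value of the output. Then $\nu\le v\le n^2\nu$.

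Let $C$ and $L$ be the sets of small and large elements of $OPT$. Each knapsack holds at most three elements of cost above $1/4$, so $|L|\le3l$. Moreover,
$$\phi^*\le\phi(C)+\sum_{h\in L}\big(f(\{h\})+d(h,OPT)\big).\tag{6}$$

First we bound $\phi(C)$. Algorithm 2 tries a threshold with $8Kv<\rho\le8(1+\varepsilon)Kv$. If $|C|\ge2$, we apply Proposition 2 with this threshold. The first term of the minimum exceeds $v$, so the second term is at most $v$. Therefore
$$\phi(C)\le(1+\varepsilon)(2kK+8lK)\,v .\tag{7}$$
If $|C|\le1$, then (7) follows from $\phi(C)\le\nu$.

Next, fix $h\in L$. We restrict the star problem to the elements $e\neq h$ for which $\{h,e\}$ is feasible. Its budgets are $1-c_j(h)$. A knapsack with zero budget can be dropped, because all remaining elements have zero cost in it.

Let $B$ and $B'$ be bases of a non-empty set $Y$ in the system $\{A:A+h\in\mathcal I\}$. Then $B\ne\emptyset$, and $B+h$ and $B'+h$ are bases of $Y+h$ in $\mathcal I$. Thus $|B'|\le k(|B|+1)-1\le(2k-1)|B|$, and Proposition 1 applies with $p=2k-1$.

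The set $OPT\setminus\{h\}$ is feasible for the star problem, so
$$f(\{h\})+d(h,OPT)\le2(1+\varepsilon)(k+l)\big(f(\{h\})+d(h,A_h)\big)\le2(1+\varepsilon)(k+l)\,v .$$
Substituting this and (7) into (6) gives
$$\phi^*\le(1+\varepsilon)\big((2k+8l)(k+2l)+6l(k+l)\big)v=(1+\varepsilon)(2k^2+18kl+22l^2)\,v .\qquad∎$$

## B PROOF OF THEOREM 2

Let $\eta\le1/20$ be the reciprocal of an integer, and put
$$\delta=\frac{\eta^3}{25\,l^3},\qquad m=\Big\lceil \frac{l}{\delta\eta}\Big\rceil .$$
Both algorithms try polynomially many guesses and return the best feasible set found, so it suffices to analyze a correct guess. They also try all feasible sets of size at most $2m$, so we may assume $|OPT|>2m$.

### B.1 REDUCTION TO SMALL COSTS

Order $OPT$ greedily by marginal gain of $f$. Let $G$ be the union of its first $m$ elements and the $m$ elements $e\in OPT$ with the largest $d(e,OPT)$. We guess $G$. Every $e\in OPT\setminus G$ satisfies
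$$\Delta f(\{e\}\mid G)\le f(OPT)/m,\qquad d(e,OPT)\le2D(OPT)/m .$$
Put $\beta_j=1-c_j(G)$, and define
$$V=G\cup\{e\notin G:\ G+e\in\mathcal I,\ c_j(e)\le\delta\beta_j\text{ for all }j\},\qquad C=OPT\cap V .$$
Since $c_j(OPT\setminus G)\le\beta_j$, at most $l/\delta$ elements of $OPT$ lie outside $V$. Removing each loses at most $2\phi^*/m$. Hence
$$\phi(C)\ge(1-2\eta)\phi^*.\tag{8}$$

For $e\in V$, let $\tilde c_j(e)=0$ if $e\in G$ or $\beta_j=0$, and let $\tilde c_j(e)=c_j(e)/\beta_j$ otherwise. Then $\tilde c_j(e)\le\delta$ and $\tilde c_j(C)\le1$. An independent set $T\subseteq V$ with $\tilde c_j(T)\le1$ for all $j$ is feasible.

**Lemma 4.** *Let $R\subseteq V$ be a random member of $\mathcal I$ whose membership indicators have non-positive pairwise covariances. Suppose that $\mathbf E[\tilde c_j(R)]\le1+4\eta$ for all $j$, and that every feasible subset of $R$ has value at most a constant $M$. Then we can compute from $R$ a feasible set of expected value at least $(1-10\eta)\mathbf E[\phi(R)]-\eta M$.*

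*Proof.* Form $T$ by keeping each element of $R$ independently with probability $p=1-5\eta$. Put $Z_j=\tilde c_j(T)$ and $Z=\max_jZ_j$. We return $T$ if $Z\le1$, and $\emptyset$ otherwise.

Given $R$, the expectation of $D(T)$ is $p^2D(R)$. The expectation of $f(T)$ is at least $pf(R)$, because $f(T)\ge\sum_{e\in T}\Delta f(\{e\}\mid R_{<e})$ for any order of $R$. Thus $\mathbf E[\phi(T)]\ge(1-10\eta)\mathbf E[\phi(R)]$.

Suppose that $Z>1$. Give each element the size $\sum_j\tilde c_j(e)\le l\delta\le1/4$. Split $T$ into consecutive parts, closing a part once its size reaches $1/4$. There are at most $4lZ+1\le5lZ$ parts, each of size at most $1/2$. The union of any two parts, equal or not, is feasible, and these unions cover all elements and pairs of $T$. Hence $\phi(T)\le25l^2Z^2M$.

We have $\mathbf E[Z_j]\le(1-5\eta)(1+4\eta)\le1-\eta$. The indicators of $T$ also have non-positive covariances, so $\mathrm{Var}[Z_j]\le\delta\,\mathbf E[Z_j]\le\delta$. If $Z_j>1$, then $Z_j-\mathbf E[Z_j]\ge\eta Z_j$. Therefore
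$$\mathbf E\big[\phi(T)\mathbf 1_{Z>1}\big]\le25l^2M\sum_{j}\mathbf E\big[Z_j^2\mathbf 1_{Z_j>1}\big]\le\frac{25l^3\delta M}{\eta^2}=\eta M .\qquad∎$$

### B.2 A MATROID AND $l$ KNAPSACKS

We guess $r=|C|$, which satisfies $r\ge m\ge2/\eta$. Restrict the matroid to $V$ and truncate it to rank $r$. Let $Q$ be the set of points $x$ in its base polytope with $\sum_e\tilde c_j(e)x_e\le1$ for all $j$. Then $\mathbf 1_C\in Q$, and linear functions can be maximized over $Q$ in polynomial time [Grötschel et al., 1988].

Let $W$ contain each $e\in V$ independently with probability $x_e$. We define
$$F(x)=\mathbf E[f(W)],\qquad \hat D(x)=\sum_{\{u,v\}\subseteq V}x_ux_v\,d(u,v),\qquad\Phi=F+\hat D .$$

**Lemma 5.** *Every $x\in Q$ satisfies $\langle\nabla\Phi(x),\mathbf 1_C-x\rangle\ge\phi(C)-2\Phi(x)$.*

*Proof.* We have $\partial_eF(x)=\mathbf E[\Delta f(\{e\}\mid W\setminus\{e\})]$. Submodularity and monotonicity give
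$$\langle\nabla F(x),\mathbf 1_C\rangle\ge\mathbf E[\Delta f(C\mid W)]\ge f(C)-F(x),$$
$$\langle\nabla F(x),x\rangle=\mathbf E\Big[\sum_{e\in W}\Delta f(\{e\}\mid W\setminus\{e\})\Big]\le F(x).$$
For any $z$, summing the triangle inequality over the pairs of $C$ gives $(r-1)d(z,C)\ge D(C)$. Since $\sum_zx_z=r$, we get
$$\langle\nabla\hat D(x),\mathbf 1_C\rangle=\sum_zx_z\,d(z,C)\ge D(C).$$
Finally, $\langle\nabla\hat D(x),x\rangle=2\hat D(x)$. Combining the four relations proves the lemma. ∎

**Lemma 6.** *We can compute in polynomial time a random point $x\in Q$ with $\mathbf E[\Phi(x)]\ge\frac12(1-5\eta)\phi^*$.*

*Proof.* Fix $e_0\in G$. The set $\{e_0,e\}$ is feasible for every $e\in V$. Hence $f(\{e\})\le\phi^*$ on $V$, and the triangle inequality through $e_0$ shows that all distances in $V$ are at most $2\phi^*$. Thus every second partial derivative of $\Phi$ lies in $[-\phi^*,2\phi^*]$.

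Start at any vertex of $Q$, and put $\sigma=\eta/n^2$. In each step, estimate $\nabla F(x)$ from $n^2/\eta^2$ samples and add $\nabla\hat D(x)$. Each sampled marginal gain lies in $[0,\phi^*]$, so the resulting vector $g$ satisfies $\mathbf E\|g-\nabla\Phi(x)\|_1\le\eta\phi^*$. Let $y$ be a vertex of $Q$ maximizing $\langle g,y\rangle$, and move to $x'=x+\sigma(y-x)$.

By the choice of $y$,
$$\langle\nabla\Phi(x),y\rangle\ge\langle\nabla\Phi(x),\mathbf 1_C\rangle-\|g-\nabla\Phi(x)\|_1 .$$
Taylor's theorem, Lemma 5 and (8) now give
$$\mathbf E[\Phi(x')\mid x]\ge\Phi(x)+\sigma\big(\phi(C)-2\Phi(x)-\eta\phi^*\big)-\sigma^2n^2\phi^*\ge(1-2\sigma)\Phi(x)+\sigma(1-4\eta)\phi^*.$$
After $\lceil\ln(1/\eta)/(2\sigma)\rceil$ steps, the expected value is at least $\frac12(1-\eta)(1-4\eta)\phi^*$. ∎

We round $x$ by randomized swap rounding [Chekuri et al., 2010]. Given a point $x$ of a matroid base polytope, this procedure returns in polynomial time a random base $R$ such that
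$$\Pr[u\in R]=x_u,\qquad\Pr[u,v\in R]\le x_ux_v\quad(u\ne v),\qquad\mathbf E[f(R)]\ge F(x).$$
Negative correlation can decrease the expected dispersion. The next lemma shows that the loss is small in every metric.

**Lemma 7.** *We have $\mathbf E[D(R)\mid x]\ge(1-2/r)\hat D(x)$.*

*Proof.* Fix $x$, and put $z_{uv}=x_ux_v-\Pr[u,v\in R]\ge0$. Since $|R|=r$ always,
$$\sum_{v\ne u}z_{uv}=x_u(r-x_u)-(r-1)x_u\le x_u .$$
Let $\bar d(u)=\frac1r\sum_ex_e\,d(u,e)$. Averaging the triangle inequality gives $d(u,v)\le\bar d(u)+\bar d(v)$. Therefore
$$\hat D(x)-\mathbf E[D(R)]=\sum_{\{u,v\}}z_{uv}\,d(u,v)\le\sum_ux_u\bar d(u)=\frac2r\hat D(x).\qquad∎$$

*Proof of Theorem 2(a).* Lemmas 6 and 7 and $2/r\le\eta$ give $\mathbf E[\phi(R)]\ge\frac12(1-6\eta)\phi^*$. Conditionally on $x$, Lemma 4 applies with $M=\phi^*$. Its output has expected value at least
$$\tfrac12(1-10\eta)(1-6\eta)\phi^*-\eta\phi^*\ge\big(\tfrac12-9\eta\big)\phi^*.$$
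Taking $\eta$ small enough in terms of $\varepsilon$ completes the proof. The running time is $n^{O(l^4/\varepsilon^4)}$ times a polynomial in the input size. ∎

### B.3 A $k$-SYSTEM AND $l$ KNAPSACKS

*Proof of Theorem 2(b).* For $e\in V$, let $\mu(e)=\max\{\eta/n,\max_j\tilde c_j(e)\}$, and let $u(e)$ be the integer power of two in $[\mu(e),2\mu(e))$. Round each $\tilde c_j(e)$ up to the nearest multiple $\hat c_j(e)$ of $\eta u(e)/l$. Since $l/\eta$ is an integer, $\hat c_j(e)\le u(e)$. We have
$$\sum_{e\in C}u(e)\le2(l+\eta)\le3l,\qquad\text{and hence}\qquad\hat c_j(C)\le1+3\eta .$$

The *type* of $e$ is the vector $(u(e),\hat c_1(e),\dots,\hat c_l(e))$. Since $l$ and $\eta$ are fixed, the number $\Lambda$ of types is $O(\ln n)$. For a type $y$, let $u_y$ be its first coordinate and $n_y$ the number of its elements in $C$. Put
$$\gamma_y=\Big\lceil\frac{\eta}{\Lambda u_y}\Big\rceil,\qquad t_y=\Big\lceil\frac{n_y}{\gamma_y}\Big\rceil .$$
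Then $\sum_yt_y\le\Lambda+(\Lambda/\eta)\sum_yn_yu_y\le\Lambda(1+3l/\eta)$. There are only $2^{O(\Lambda l/\eta)}=n^{O(1)}$ non-negative integer vectors satisfying this bound, so we can guess $(t_y)_y$.

Let $\mathcal P$ be the partition matroid on $V$ that allows $\gamma_yt_y$ elements of type $y$. It contains $C$. Moreover, $\gamma_yt_y\le n_y+\gamma_y-1\le n_y+\eta/(\Lambda u_y)$. Hence every $R\in\mathcal P$ satisfies
$$\tilde c_j(R)\le\hat c_j(C)+\eta\le1+4\eta .$$

The intersection $\mathcal I\cap\mathcal P$ is a $(k+1)$-system. Indeed, if $B$ is a base of $Y$ in the intersection, then $Y$ is covered by the spans of $B$ in $\mathcal I$ and in $\mathcal P$, and (1) applies to each.

We apply Theorem 1 to this system, with no knapsacks and with accuracy $\eta$. It returns $R\in\mathcal I\cap\mathcal P$ with
$$\phi(R)\ge\frac{\phi(C)}{2(1+\eta)(k+1)^2}.$$
Lemma 4, applied to this fixed set with $M=\phi(R)$, gives a feasible set of expected value at least $(1-11\eta)\phi(R)$. Together with (8), this proves the claim for sufficiently small $\eta$. ∎

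## C PROOF OF THEOREM 3

**Part (a).** We use [Manurangsi, 2017, Theorem 1]. Assuming ETH, there is a function $\gamma(n)=n^{-1/(\ln\ln n)^{O(1)}}$, tending to zero, for which no polynomial-time algorithm distinguishes the following cases, given an $n$-vertex graph and an integer $p\le n$:

- the graph has a clique of size $p$;
- every set of $p$ vertices spans at most $\gamma(n)\binom p2$ edges.

Instances with bounded $p$ can be solved by enumeration. We may therefore assume that $p$, and hence $n$, exceeds any given constant.

Let $\mathcal N$ be the vertex set, and put $p'=\lceil p/k\rceil$. Adjacent vertices have distance 2, and other distinct vertices have distance 1. This is a metric. Let $\mathcal I$ consist of all sets of size at most $p'$ and all cliques of size at most $p$. A set $Y$ with $|Y|\le p'$ is its own unique base. Every base of a larger set has size between $p'$ and $p\le kp'$. Thus $\mathcal I$ is a $k$-system, and for $k=1$ it is a cardinality constraint.

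In the first case, $\phi^*=2\binom p2$. In the second case, every member of $\mathcal I$ spans at most $\gamma(n)\binom p2$ edges, and so
$$\phi^*\le\binom{p'}2+2\gamma(n)\binom p2 .$$
The quotient of the two bounds tends to $2k^2$ as $p\to\infty$. An algorithm with ratio $2k^2-\varepsilon$ would therefore distinguish the cases.

**Part (b).** We use a known encoding of stable sets by packing constraints [Chekuri et al., 2019]. Given a graph on $n$ vertices, create one knapsack for each vertex $v$, so that $l=n$. Set $c_v(v)=1$, set $c_v(u)=1/n$ for each neighbor $u$ of $v$, and let all other costs be zero. With $\mathcal I=2^{\mathcal N}$, the feasible sets are exactly the stable sets of the graph.

Let all distances between distinct vertices be 1, so that $\phi(S)=\binom{|S|}2$. If the largest stable set has size $a\ge2$, an algorithm with ratio $l^{2-\varepsilon}$ returns a stable set with
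$$|S|\ge\frac{a-1}{n^{1-\varepsilon/2}}\ge\frac{a}{2n^{1-\varepsilon/2}}.$$
However, for every $\varepsilon'>0$, approximating the largest stable set within $n^{1-\varepsilon'}$ is NP-hard [Zuckerman, 2007]. ∎
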